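# Nearest Neighbor Rules with a Contracting Metric on the Positives Are Learnable in Polynomial Time at Any Fixed Relative Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MLFP classifier of Viola et al. (2020) compares a query to the negatives with the Euclidean distance, and to the positives with a learned matrix $0\preceq M\preceq I$. For data of bounded precision and any fixed relative margin, we show that the best such rule can be matched in polynomial time. The matrix and the prototypes are unknown, and no assumption is made on the distribution or the label noise. The learner is improper: it returns a randomized kernel classifier. Its F-measure is within any fixed $\eta>0$ of the best margin F-measure, and the expected number of positives it needs does not depend on the imbalance ratio. If the metric is shared by both classes, or if the constraint $M\preceq I$ is dropped, the corresponding mistake guarantee is as hard to obtain as learning parities with noise.

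## 1 Introduction and Notations

An example is a pair $z=(x,y)$ with $x\in\mathcal X\subset\mathbb R^d$ and $y\in\{-1,1\}$, the label $1$ being the rare one. Features have bounded precision: after rescaling, distinct points of $\mathcal X$ satisfy
$$1\le\|x-x'\|\le\Delta .$$
Only $\log\Delta$, which plays the role of a bit length, enters the bounds. We write $\|w\|_M=\sqrt{w^TMw}$ and $[t]_+=\max(t,0)$. The letter $C$ denotes absolute constants.

**Definition 1.** A *one-sided rule of size $r$* is a triple $h=(M,P,N)$, where $0\preceq M\preceq I$ and $P,N\subset\mathbb R^d$ are nonempty sets of prototypes with $|P|+|N|\le r$. Set
$$\rho_+(x)=\min_{p\in P}\|x-p\|_M,\qquad \rho_-(x)=\min_{n\in N}\|x-n\| .$$
The rule predicts $h(x)=1$ if $\rho_+(x)<\rho_-(x)$, and $h(x)=-1$ otherwise.

This is the 1-nearest neighbor rule of (Viola et al., 2020), with prototypes allowed anywhere. The matrix may be singular or arbitrarily ill-conditioned.

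**Definition 2.** Let $0<\gamma<1$. An example $(x,y)$ is *$\gamma$-correct* for $h$ if

- $y=1$ and $\rho_+(x)<(1-\gamma)\rho_-(x)$, or
- $y=-1$ and $\rho_+(x)\ge(1+\gamma)\rho_-(x)$.

Any other example is a *margin error*.

The margin is relative, in the spirit of (Sato and Yamada, 1995), so different regions of the data may live at very different scales.

Viola et al. choose $M$ by minimizing a convex triplet loss plus $\mu\|M-I\|_F^2$, and they state their error bounds in terms of that loss. This leaves open whether an efficient algorithm can do as well as the *best* rule, whose error is a non-convex function of $M$ and of the prototypes. We answer this question for every fixed margin. Throughout, set
$$b=\lceil\log_2(2\Delta/\gamma)\rceil,\qquad B(M)=\big(1+\|M-I\|_F^2\big)\,(rb/\gamma)^{C/\gamma^2}.\tag{1}$$
Since $\|M-I\|_F^2\le d$, the quantity $B(M)$ is at most linear in $d$. For fixed $\gamma$ it is polynomial in $r$ and $b$. The results are as follows.

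- One explicit Euclidean kernel reproduces every one-sided rule on its $\gamma$-correct examples, by a bounded function of squared norm at most $B(M)$ (Theorem 1).
- On every sequence, a kernel perceptron makes in expectation at most $1+\eta$ times as many mistakes as the best rule makes margin errors, plus a term that is polynomial for fixed $\gamma$ and $\eta$ (Theorem 2).
- On i.i.d. data, this gives guarantees on the false negative rate, the false positive rate and the F-measure (Theorems 3 and 4).
- Both design choices of Definition 1 are needed, under the usual hardness assumption on noisy parities (Theorem 5).

These statements concern computational complexity. The learner does not recover $M$, the exponents are large, and $r$ counts the negative prototypes as well as the positive ones. Corollary 1 and Proposition 4 reduce the dependence on $|N|$ when $N$ is given.

**Earlier work.** The bounds of (Verma and Branson, 2015) for learned metrics, and those of (Crammer et al., 2002) and (Anthony, 2026) for prototype rules, control sample sizes but not running times. Ihara et al. (2019) approximately minimize the number of violated pair constraints, in fixed dimension.

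The closest algorithmic results concern intersections of halfspaces with an absolute margin (Arriaga and Vempala, 2006; Klivans and Servedio, 2008; Gottlieb et al., 2018; Chandrasekaran et al., 2024). They do not give polynomial bounds here. After the lifting $x\mapsto(x,xx^T)$, a one-sided rule is a union of intersections of halfspaces, and their normalized margin can vanish as $d$ or $\Delta$ grows. To our knowledge, no distribution-free polynomial-time guarantee was known for the class of Definition 1.

Several tools are borrowed. Replacing a non-convex class by a ball in a kernel space, and sharpening the approximation factor with a polynomial, follow (Shalev-Shwartz et al., 2011) and (Birnbaum and Shalev-Shwartz, 2012). Gaussian smoothing with a change of measure is used in (Chandrasekaran et al., 2024). The reduction of the F-measure to weighted errors is from (Parambath et al., 2014).

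The new step is a decomposition of the rule. Around a negative prototype, the comparison of squared distances splits into one quadratic form, with matrix $I-M$, and a minimum of affine functions. The constraint $M\preceq I$ controls the Euclidean slopes of these affine functions at the local scale. We smooth only the affine part, and then glue the pieces across prototypes and scales.

## 2 Learning Guarantees

### 2.1 Kernel and Algorithm

Given $r\ge2$, $\gamma$ and $\Delta$, set
$$\varepsilon=\frac{\gamma}{48},\qquad a=\Big\lceil \varepsilon^{-2}\ln\frac{10^4r^2(b+1)}{\gamma}\Big\rceil,\qquad L=6a,\qquad \tau=\frac1{\sqrt{2a}},\qquad \delta_0=e^{-a\varepsilon^2}.$$
These choices ensure
$$r^2(b+1)\,\delta_0\le10^{-4}\gamma,\qquad e^{-L/98}\le\delta_0 .\tag{2}$$

**Definition 3.** Let $\Sigma=\{1,2,4,\dots,2^b\}$ be the set of scales, and let $k_\sigma(x,x')=\exp(-\|x-x'\|^2/\sigma^2)$. For an integer $D\ge1$, define the kernels
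$$K=\frac1{b+1}\sum_{\sigma\in\Sigma}\Big(\frac{1+k_\sigma}{2}\Big)^{L},\qquad K_D=\Big(\frac{1+K}{2}\Big)^D .$$

Both are positive semidefinite and equal to $1$ on the diagonal. Neither depends on $M$, $P$ or $N$.

**Definition 4.** The *perceptron* with kernel $k$, step $\eta\in(0,1]$ and class costs $c_1,c_{-1}\in[0,1]$ starts from $f_1=0$. At round $t$, it predicts $1$ with probability $\pi_t(x_t)$, where $\pi_t$ is $(1+f_t)/2$ clipped to $[0,1]$. It then sets
$$f_{t+1}=\begin{cases}f_t+\eta\,c_{y_t}y_t\,k(x_t,\cdot)&\text{if }y_tf_t(x_t)<1,\\ f_t&\text{otherwise.}\end{cases}$$
We denote by $e_t$ its probability of error at round $t$.

Running $m$ rounds takes at most $m^2$ kernel evaluations. An evaluation of $K_D$ takes $b+1$ exponentials and $O(d+b\log L+\log D)$ arithmetic operations.

### 2.2 Preliminary Results

We write $\|f\|_k$ for the norm in the reproducing kernel Hilbert space of a kernel $k$ on $\mathbb R^d$. Two known results will be used.

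**Proposition 1** (Aronszajn, 1950).

1. If $k(x,x')=\langle\phi_x,\phi_{x'}\rangle$ and $f(x)=\langle w,\phi_x\rangle$, then $\|f\|_k\le\|w\|$.
2. If $\lambda k'-k$ is positive semidefinite, then $\|f\|_{k'}\le\sqrt\lambda\,\|f\|_k$.
3. Products satisfy $\|ff'\|_{kk'}\le\|f\|_k\|f'\|_{k'}$.

**Proposition 2** (see Gilyén et al., 2019, Lemma 25 of the full version). For $\theta,\zeta\in(0,1/2)$, there is an odd polynomial $q$ of degree at most $C\theta^{-1}\ln(1/\zeta)$ such that $|q|\le1$ on $[-1,1]$ and $q\ge1-\zeta$ on $[\theta,1]$.

The next lemma is the standard analysis of the perceptron.

**Lemma 1.** If $k(x,x)\le1$ for all $x$, then for every sequence and every function $G$,
$$\sum_tc_{y_t}e_t\le\frac12\sum_tc_{y_t}\Big[1+\frac\eta2-y_tG(x_t)\Big]_++\frac{\|G\|_k^2}{4\eta}.$$

*Proof.* On a round without update, $e_t=0$. On a round with an update, $2e_t\le1-y_tf_t(x_t)$ and
$$\|f_t-G\|_k^2-\|f_{t+1}-G\|_k^2\ge2\eta\,c_{y_t}\Big(y_tG(x_t)-y_tf_t(x_t)-\frac\eta2\Big).$$
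On such a round we therefore have
$$2c_{y_t}e_t\le c_{y_t}\Big[1+\frac\eta2-y_tG(x_t)\Big]_++\frac{\|f_t-G\|_k^2-\|f_{t+1}-G\|_k^2}{2\eta}.$$
Summing over the rounds gives the result. ∎

We now describe the pieces from which a rule will be assembled. From here on, $Z$ is a standard Gaussian vector of $\mathbb R^d$.

**Lemma 2.** Fix $n\in\mathbb R^d$ and $\sigma\in\Sigma$. Write $u=(x-n)/\sigma$ and $v=e^{-\|u\|^2}$. As functions of $x$:

1. $\|v^j\|_{k_\sigma^j}\le1$ for every integer $j\ge0$.
2. $\|v\,u^TAu\|_{k_\sigma}\le\|A\|_F$ for every symmetric matrix $A$.
3. $\|v^a\,\mathbb E\,g(x+\tau\sigma Z)\|_{k_\sigma^a}\le\sup|g|$ for every bounded measurable $g$.

Moreover, $\|f\|_K\le\sqrt{(b+1)2^L}\,\|f\|_{k_\sigma^j}$ for every $f$ and every $0\le j\le L$.

*Proof.* The first item holds because $v^j=k_\sigma^j(n,x)$.

For the second, write $k_\sigma(x,x')=vv'e^{2\langle u,u'\rangle}$. Expanding the exponential shows that $k_\sigma-vv'\langle uu^T,u'u'^T\rangle$ is positive semidefinite, and Proposition 1 applies.

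For the third, let $\phi_x(Z)=\exp(\langle u,Z\rangle/\tau-2a\|u\|^2)$. Since $1/(2\tau^2)=a$,
$$\mathbb E\,\phi_x\phi_{x'}=\exp\big(a\|u+u'\|^2-2a\|u\|^2-2a\|u'\|^2\big)=k_\sigma^a(x,x').$$
Shifting the Gaussian density by $u/\tau$ gives
$$v^a\,\mathbb E\,g(x+\tau\sigma Z)=\mathbb E\big[g(n+\tau\sigma Z)\,\phi_x(Z)\big].$$
Proposition 1 again gives the bound.

The last claim holds because $(b+1)2^LK-k_\sigma^j$ is positive semidefinite, by the binomial formula. ∎

The third item needs no regularity of $g$ and does not involve the dimension. Its price is the factor $v^a$, which will be absorbed by a window selecting the relevant scales.

**Lemma 3.** For $s\ge0$, let $\psi(s)$ be the probability that a binomial variable with parameters $L$ and $e^{-s^2}$ lies in $(L/6,\,6L/7]$. Then:

1. $\psi(s)=\sum_{j=a+1}^L\beta_je^{-js^2}$, with $\sum_j|\beta_j|\le3^L$.
2. $\psi(s)\ge1/2$ for $s\in[1/2,\,25/24]$.
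3. $(s^2+10)\psi(s)\le11\delta_0$ for $s\notin[1/4,\,3]$, and $(s^2+10)\psi(s)\le19$ for all $s$.

*Proof.* Put $v=e^{-s^2}$. The function $\psi$ is a sum of terms $\binom Lj v^j(1-v)^{L-j}$ with $j>a$. Expanding them gives the first item, since $\sum_j\binom Lj2^{L-j}=3^L$.

By Hoeffding's inequality, the binomial variable deviates from its mean by $L/14$ or more in a given direction with probability at most $e^{-L/98}\le\delta_0$.

If $s\in[1/2,25/24]$, then $1/3<v<11/14$, so $\psi(s)\ge1-2\delta_0\ge 1/2$.

If $s<1/4$, then $v>13/14$, so $\psi(s)\le\delta_0$.

If $s>3$, then $\psi(s)\le2^Lv^{L/6}\le e^{-s^2L/12}$ and $s^2+10\le e^{s^2}$. As $L\ge24$, their product is at most $e^{-9L/24}\le\delta_0$.

Finally, $s^2+10\le19$ for $s\le3$. ∎

### 2.3 Representation of a One-Sided Rule

Fix a one-sided rule $h=(M,P,N)$ of size $r$. For $w\in\mathbb R^d$, let $n(w)$ be the point of $N$ nearest to $w$ in Euclidean distance, with ties broken in a fixed order. Let $g_\sigma(w)$ be the number
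$$\sigma^{-2}\min_{p\in P}\big(\|w-p\|_M^2-\|w-n(w)\|_M^2\big)$$
clipped to $[-10,10]$.

For a query $x$ and a scale $\sigma$, define the random quantities
$$Y_\sigma=x+\tau\sigma Z,\qquad u_\sigma=\frac{x-n(Y_\sigma)}{\sigma},\qquad s_\sigma=\|u_\sigma\|,$$
and the local score
$$H_\sigma=u_\sigma^T(I-M)u_\sigma-g_\sigma(Y_\sigma).$$
We always have $|H_\sigma|\le s_\sigma^2+10$. A scale is called *active* if $s_\sigma\in[1/4,3]$.

In high dimension, the perturbation $\tau\sigma Z$ is much longer than $\sigma$. Only a few of its projections matter, however. Let $\Omega$ be the event that $\tau|\langle Z,w\rangle|\le\varepsilon\|w\|$ for all vectors $w$ of the form $n-n'$ or $M(n-p)$, with $n,n'\in N$ and $p\in P$. There are at most $r^2$ such vectors, so
$$\mathbb P(\Omega^c)\le2r^2e^{-\varepsilon^2/(2\tau^2)}=2r^2\delta_0 .\tag{3}$$

**Lemma 4.** On $\Omega$, the following hold for every $x$.

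1. For every $\sigma$, $\ \rho_-(x)/\sigma\le s_\sigma\le\rho_-(x)/\sigma+2\varepsilon$.
2. At most four scales are active.
3. If $(x,y)$ is $\gamma$-correct, then $yH_\sigma\ge\gamma/32$ at every active scale.

*Proof.* Write $n=n(Y_\sigma)$, $n_0=n(x)$ and $s=s_\sigma$. Expanding $\|Y_\sigma-n\|^2\le\|Y_\sigma-n_0\|^2$ gives
$$\|x-n\|^2-\|x-n_0\|^2\le2\tau\sigma\langle Z,n-n_0\rangle\le2\varepsilon\sigma\big(\|x-n\|+\|x-n_0\|\big).$$
Hence $\rho_-(x)\le\|x-n\|\le\rho_-(x)+2\varepsilon\sigma$, which is the first item.

At an active scale we thus have $\rho_-(x)/\sigma\in[5/24,3]$. The ratio of these endpoints is below $16$, which gives the second item.

For the third, set $t_p=\|x-p\|_M/\sigma$. The terms quadratic in $Z$ cancel in $g_\sigma$. Before clipping, the score is therefore
$$\widetilde H=s^2-\min_{p\in P}\big(t_p^2+\xi_p\big),\qquad \xi_p=\frac{2\tau}{\sigma}\langle Z,M(n-p)\rangle .$$
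The eigenvalue constraint gives $M^2\preceq M\preceq I$, and so
$$\|M(n-p)\|\le\|n-p\|_M\le\|x-n\|+\|x-p\|_M.$$
It follows that $|\xi_p|\le2\varepsilon(s+t_p)$ on $\Omega$. Now let the scale be active.

*Case 1: $y=1$.* Some $p$ satisfies $t_p\le(1-\gamma)\rho_-(x)/\sigma\le(1-\gamma)s$. Then
$$\widetilde H\ge(s+t_p)(s-t_p-2\varepsilon)\ge\frac14\Big(\frac\gamma4-2\varepsilon\Big)\ge\frac\gamma{32}.$$

*Case 2: $y=-1$.* Every $p$ satisfies $t_p\ge(1+\gamma)(s-2\varepsilon)\ge s+\gamma s-4\varepsilon$. Then
$$-\widetilde H\ge\min_p\,(s+t_p)(t_p-s-2\varepsilon)\ge\frac14\Big(\frac\gamma4-6\varepsilon\Big)=\frac\gamma{32}.$$

It remains to account for clipping. At an active scale, $u_\sigma^T(I-M)u_\sigma\in[0,9]$. So if clipping changes the score, then $H_\sigma$ has the sign of $\widetilde H$ and $|H_\sigma|\ge1$. ∎

The local scores can now be glued together.

**Theorem 1.** Let $\theta=\gamma/20000$. For every one-sided rule $h=(M,P,N)$ of size $r$, there is a function $G$ such that:

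1. $\|G\|_K^2\le B(M)$.
2. $|G(x)|\le1$ for all $x\in\mathcal X$.
3. $yG(x)\ge\theta$ for every $\gamma$-correct example $(x,y)$ with $x\in\mathcal X$.

*Proof.* If all $\gamma$-correct examples over $\mathcal X$ have the same label, a constant $G=\pm1$ works by Lemma 2.

Otherwise, let $(x,1)$ and $(x',-1)$ be $\gamma$-correct. Both $\rho_+$ and $\rho_-$ are 1-Lipschitz, so
$$\gamma\big(\rho_-(x)+\rho_-(x')\big)\le(\rho_+-\rho_-)(x')-(\rho_+-\rho_-)(x)\le2\Delta.$$
It follows that $\rho_-\le\Delta/\gamma+\Delta\le2^b$ on all of $\mathcal X$. Define
$$G_0(x)=\mathbb E\sum_{\sigma\in\Sigma}\psi(s_\sigma)H_\sigma .\tag{4}$$

*Step 1: the norm.* Split the expectation according to the value $n$ of $n(Y_\sigma)$. With $u=(x-n)/\sigma$, the contribution of the pair $(\sigma,n)$ is
$$\psi(\|u\|)\Big(u^T(I-M)u\;\mathbb E\,\mathbf 1_{\{n(Y_\sigma)=n\}}-\mathbb E\big[\mathbf 1_{\{n(Y_\sigma)=n\}}\,g_\sigma(Y_\sigma)\big]\Big).$$
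Expand $\psi(\|u\|)=\sum_j\beta_jv^j$ by Lemma 3. As $j\ge a+1$, we can factor $v^j$ as $v^a\cdot v\cdot v^{j-a-1}$ in the first term and as $v^a\cdot v^{j-a}$ in the second.

By Lemma 2 and the product rule, $v^j$ times the parenthesis has $k_\sigma^j$-norm at most $\|I-M\|_F+10$. Summing over $j$, $n$ and $\sigma$ gives
$$\|G_0\|_K\le(b+1)\,r\,3^L\sqrt{(b+1)2^L}\,\big(\|I-M\|_F+10\big).\tag{5}$$

*Step 2: boundedness.* We use Lemmas 3 and 4. On $\Omega$, the active scales contribute at most $4\times19$ to the absolute value of the sum in (4), and the other scales at most $11(b+1)\delta_0$. Outside $\Omega$, this absolute value is at most $19(b+1)$. By (2) and (3), $|G_0|\le77$ everywhere.

*Step 3: the sign.* Let $(x,y)$ be $\gamma$-correct, with $x\in\mathcal X$ and $\rho_-(x)\ge1/2$. Some $\sigma\in\Sigma$ satisfies $\rho_-(x)/\sigma\in[1/2,1]$.

On $\Omega$, this scale has $s_\sigma\in[1/2,25/24]$, so $y\psi(s_\sigma)H_\sigma\ge\gamma/64$. The other active scales contribute with the same sign. Therefore
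$$yG_0(x)\ge\frac{\gamma}{64}\,\mathbb P(\Omega)-11(b+1)\delta_0-19(b+1)\,\mathbb P(\Omega^c)\ge\frac\gamma{64}-50r^2(b+1)\delta_0\ge\frac\gamma{64}-\frac\gamma{200}.$$

*Step 4: points very close to $N$.* Let $E=\{x\in\mathcal X:\rho_-(x)<1/2\}$. Distinct points of $\mathcal X$ are at distance at least $1$, so $|E|\le r$. Set
$$G_1(x)=G_0(x)+100\sum_{x'\in E}h(x')\,k_1^L(x',x).$$
For $x\in\mathcal X$, the terms with $x'\ne x$ total at most $100re^{-L}\le100r\delta_0^2\le10^{-6}\gamma$ in absolute value. Hence $|G_1|\le200$ on $\mathcal X$.

Let $(x,y)$ be $\gamma$-correct. If $x\notin E$, Step 3 gives $yG_1(x)\ge\gamma/100$. If $x\in E$, then $y=h(x)$ and $yG_1(x)\ge100-77-1$.

The function $G=G_1/200$ thus satisfies items 2 and 3. The correction adds at most $100r\sqrt{(b+1)2^L}$ to (5). Since $L\le C\gamma^{-2}\ln(rb/\gamma)$, item 1 follows. ∎

The matrix enters the norm only through $\|M-I\|_F^2$, which is the regularizer of (Viola et al., 2020).

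### 2.4 Mistake Bound

For a sequence of examples, let $\mathcal L_\gamma(h)$ be the sum of $c_{y_t}$ over the margin errors of $h$. For $\eta\in(0,1]$, set
$$B_\eta(M)=B(M)^{C\gamma^{-1}\ln(2/\eta)}.$$
We write $B$ and $B_\eta$ for the same quantities with $\|M-I\|_F^2$ replaced by $d$. For fixed $\gamma$ and $\eta$, both are polynomial in $d$, $r$ and $b$.

**Theorem 2.** The following hold for every sequence in $\mathcal X\times\{-1,1\}$, all costs $c_{\pm1}\in[0,1]$, and every one-sided rule $h=(M,P,N)$ of size $r$.

1. The perceptron with kernel $K$ and step $1$ satisfies
$$\sum_tc_{y_t}e_t\le\frac C\gamma\,\mathcal L_\gamma(h)+B(M).$$
2. With step $\eta$ and kernel $K_D$, where $D=\lceil C\gamma^{-1}\ln(2/\eta)\rceil$, it satisfies
$$\sum_tc_{y_t}e_t\le(1+\eta)\,\mathcal L_\gamma(h)+B_\eta(M).$$

*Proof.* Let $G$ be given by Theorem 1. For the first item, apply Lemma 1 to $3G/(2\theta)$. The hinge term vanishes on $\gamma$-correct examples and is at most $C/\gamma$ on the others. The factor $\theta^{-2}$ in the squared norm is absorbed by enlarging the constant in (1).

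For the second item, take $q$ from Proposition 2 with $\zeta=\eta/4$. Its degree is at most $D$. Its coefficients in the Chebyshev basis are at most $2$ in absolute value. By the three-term recurrence, the absolute monomial coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. Those of $q$ therefore sum to at most $3^{D+1}$.

Proposition 1 gives $\|G^j\|_{K_D}\le2^{D/2}\|G\|_K^j$ for $j\le D$. Hence the function $G^*=(1+\eta)\,q\circ G$ satisfies
$$\frac{\|G^*\|_{K_D}^2}{4\eta}\le\frac{9^{D+1}\,2^D\,B(M)^D}{\eta}\le B_\eta(M).$$
On $\gamma$-correct examples, $yG^*(x)\ge(1+\eta)(1-\eta/4)\ge1+\eta/2$. On the others, $yG^*(x)\ge-(1+\eta)$. Lemma 1 now gives the bound, with the factor $1+3\eta/4$ in front of $\mathcal L_\gamma(h)$. ∎

When the negative prototypes are stored examples, their number enters only linearly.

**Corollary 1.** If $N$ is given to the learner and $|P|\le r_+$, then both bounds of Theorem 2 can be achieved with the additive term computed for $r=r_++1$ and multiplied by $|N|$.

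*Proof.* Run a separate perceptron in each Euclidean Voronoi cell of $N$. In the cell of $n$, the rules $(M,P,N)$ and $(M,P,\{n\})$ have the same margin errors. Summing the bounds over the cells gives the result. ∎

## 3 Classification Guarantees

The $m$ examples are now drawn i.i.d. from an arbitrary distribution on $\mathcal X\times\{-1,1\}$, with $\alpha=\mathbb P(y=1)\in(0,1)$. A run of the perceptron returns the classifier that predicts $1$ with probability
$$\bar\pi(x)=\frac1m\sum_{t=1}^m\pi_t(x).$$
We denote its class-conditional error rates by $\mathcal R_{FN}$ and $\mathcal R_{FP}$.

To avoid a dependence on $\alpha$, we use a multiplicative deviation inequality.

**Lemma 5.** Let $V_1,\dots,V_m\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$. Set $S=\sum_tV_t$ and $\bar S=\sum_t\mathbb E[V_t\mid\mathcal F_{t-1}]$. For $\lambda\in(0,1]$ and $\ell>0$, with probability at least $1-2e^{-\ell}$,
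$$|S-\bar S|\le\lambda\bar S+\ell/\lambda .$$

*Proof.* We have $e^{\pm\lambda V_t}\le1+(\pm\lambda+\lambda^2)V_t$. So $\exp(\pm\lambda(S-\bar S)-\lambda^2\bar S)$ has expectation at most $1$, and Markov's inequality concludes. ∎

**Theorem 3.** Let $\delta\in(0,1)$ and let $h=(M,P,N)$ be a one-sided rule of size $r$.

1. Suppose that almost every example is $\gamma$-correct for $h$. With probability at least $1-\delta$, the first perceptron of Theorem 2, with unit costs, satisfies
$$\mathcal R_{FN}\le\frac{2B(M)+4\ln(2/\delta)}{\alpha m},\qquad \mathcal R_{FP}\le\frac{2B(M)+4\ln(2/\delta)}{(1-\alpha)m}.$$
2. In general, let $\mathcal R^\gamma_{FN}(h)$ and $\mathcal R^\gamma_{FP}(h)$ be the class-conditional rates of margin errors of $h$, and let $\eta\le1/2$. With probability at least $1-\delta$, the second perceptron satisfies
$$\begin{aligned}c_1\alpha\mathcal R_{FN}+c_{-1}(1-\alpha)\mathcal R_{FP}\le{}&(1+7\eta)\big(c_1\alpha\mathcal R^\gamma_{FN}(h)+c_{-1}(1-\alpha)\mathcal R^\gamma_{FP}(h)\big)\\&+\frac{2B_\eta(M)+6\eta^{-1}\ln(4/\delta)}{m}.\end{aligned}$$

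*Proof.* The function $\pi_t$ depends only on the first $t-1$ examples. For $V_t=c_{y_t}e_t$, we therefore have
$$\bar S=m\big(c_1\alpha\mathcal R_{FN}+c_{-1}(1-\alpha)\mathcal R_{FP}\big).$$
In the first item, Theorem 2 gives $S\le B(M)$. Lemma 5 with $\lambda=1/2$ then gives $\bar S\le2B(M)+4\ln(2/\delta)$.

In the second, apply Lemma 5 with $\lambda=\eta$ and $\ell=\ln(4/\delta)$, both to $S$ and to $\mathcal L_\gamma(h)$. Together with Theorem 2, this gives
$$(1-\eta)\bar S\le(1+\eta)^2\,\mathbb E\mathcal L_\gamma(h)+B_\eta(M)+3\ell/\eta .$$
Finally, $(1+\eta)^2/(1-\eta)\le1+7\eta$ for $\eta\le1/2$. ∎

We turn to the F-measure, the criterion used in (Viola et al., 2020). For a predictor that outputs $1$ with probability $\pi$, it is
$$F(\pi)=\frac{\mathbb E\,U}{\mathbb E\,V},\qquad U=\mathbf 1_{\{y=1\}}\pi,\qquad V=\frac{\mathbf 1_{\{y=1\}}+\pi}{2}.$$
The *margin F-measure* $F_\gamma(h)$ is the same ratio when exactly the margin errors of $h$ are counted as wrong predictions.

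The algorithm runs the second perceptron of Theorem 2 once for each $\varphi\in\{0,\eta,2\eta,\dots\}\cap[0,1]$, with costs $c_1=1-\varphi/2$ and $c_{-1}=\varphi/2$. Each run is scored by $\widehat F=\sum_tU_t/\sum_tV_t$, computed from its online predictions $\pi_t(x_t)$. The algorithm returns the classifier $\bar\pi$ of the run with the highest score.

**Theorem 4.** Let $\eta\le1/3$ and $\delta\in(0,1)$. Suppose that the expected number of positives satisfies
$$\alpha m\ge\frac{4B_\eta}{\eta}+\frac{2}{\eta^2}\ln\frac{14}{\eta\delta}.$$
Then, with probability at least $1-\delta$,
$$F(\bar\pi)\ge\sup_hF_\gamma(h)-13\eta,$$
where the supremum is over all one-sided rules of size $r$.

*Proof.* Fix a rule $h$ within $\eta$ of the supremum. Let $\widehat F_\gamma$ be its empirical margin F-measure, and let $m_+$ be the number of positives in the sample.

*Concentration.* Apply Lemma 5, with $\lambda=\eta$ and $\ell=\ln(14/(\eta\delta))$, to the sequences $U_t$ and $V_t$ of every run, to those of $h$, and to $\mathbf 1_{\{y_t=1\}}$. There are at most $7/\eta$ sequences, so all the inequalities hold with probability at least $1-\delta$. We work on this event. Since $\ell/\eta\le\eta\alpha m/2$, it gives $m_+\ge\alpha m/2$.

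Consider one run, and let $\bar U$ and $\bar V$ be the sums of the conditional expectations. Then $\bar U/\bar V$ is the true F-measure of the output of that run. Also, $\bar U\le\bar V$ and $\bar V\ge\alpha m/2$. Both deviations are thus at most $2\eta\bar V$, and
$$\Big|\widehat F-\frac{\bar U}{\bar V}\Big|=\frac{\big|(\sum_tU_t-\bar U)-\widehat F\,(\sum_tV_t-\bar V)\big|}{\bar V}\le4\eta .\tag{6}$$
The same argument gives $|\widehat F_\gamma-F_\gamma(h)|\le4\eta$.

*Comparison on the sample.* Consider any sequence of predictions, with weighted error $\mathcal L$ under the costs attached to $\varphi$. A direct expansion gives
$$m_+(1-\varphi)-\mathcal L=(\widehat F-\varphi)\sum_tV_t,\qquad\text{with}\quad\sum_tV_t\ge\frac{m_+}2 .\tag{7}$$
Choose the grid point with $\varphi\le\widehat F_\gamma<\varphi+\eta$. By (7), $\mathcal L_\gamma(h)\le m_+(1-\varphi)$. By Theorem 2, the corresponding run has
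$$\mathcal L\le m_+(1-\varphi)+\eta m_++B_\eta.$$
Using (7) again, its score is at least
$$\varphi-2\eta-\frac{2B_\eta}{m_+}\ge\widehat F_\gamma-4\eta .$$
The selected run scores at least as much. With (6), we obtain $F(\bar\pi)\ge F_\gamma(h)-12\eta$. ∎

The required value of $\alpha m$ does not depend on $\alpha$. For fixed $\gamma$ and $\eta$, it is polynomial in $d$, $r$ and $b$.

## 4 Necessity of the Assumptions

We first check that the linear dependence on $d$ in the first item of Theorem 2 cannot be improved.

**Proposition 3.** For $r=2$, $\gamma=1/5$ and $\Delta=\sqrt2$, every online learner makes at least $(d-1)/2$ expected mistakes on some sequence on which a one-sided rule has no margin error.

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_d$ be the canonical basis. Take $N=\{0\}$, $P=\{\mathbf e_d/\sqrt2\}$ and $M=\mathrm{diag}(\mu_1,\dots,\mu_{d-1},1)$ with $\mu_i\in\{0,1\}$.

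For $i<d$, we have $\rho_-(\mathbf e_i)=1$ and $\rho_+(\mathbf e_i)^2=1/2+\mu_i$. So $(\mathbf e_i,1)$ is $\gamma$-correct if $\mu_i=0$, and $(\mathbf e_i,-1)$ is $\gamma$-correct if $\mu_i=1$. Every labeling of these $d-1$ points is thus realized, and uniformly random labels give the bound. ∎

Next, we remove the assumptions one at a time. The *noisy parity assumption* (Blum et al., 1993) concerns uniform examples $x\in\{-1,1\}^d$ labeled by $\chi_A(x)=\prod_{i\in A}x_i$, for a uniformly random set $A$, with each label flipped independently with probability $1/10$. It states that no polynomial-time algorithm distinguishes these labels from uniformly random ones with constant advantage.

**Theorem 5.** Let $\mathcal X=\{-1,1\}^d$ with $d\ge3$, and let $r=d+1$. Consider any of the following three classes:

- **(a)** one-sided rules without the constraint $M\preceq I$, with $\gamma=1/2$;
- **(b)** rules that use the same matrix $0\preceq M\preceq I$ for both classes, with $\gamma=1/2$;
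- **(c)** one-sided rules with $\gamma=1/d^2$.

Then the following hold.

1. For every kernel with $k(x,x)\le1$ and every $\theta>0$, some rule of the class forces $\|G\|_k^2\ge\theta^2(2^d-1)$ for any $G$ with $yG(x)\ge\theta$ on its $\gamma$-correct examples.
2. Under the noisy parity assumption, no polynomial-time online learner has expected number of mistakes at most $2\min_h\mathcal L_\gamma(h)+\mathrm{poly}(d)$ on all sequences, with unit costs.

*Proof.* We first show that each class realizes every nonconstant parity without margin error. Let $w$ be the indicator vector of a set $A$ of size $s\ge1$, and set $q_j=(s-2j)w/s$ for $0\le j\le s$. If $x$ has exactly $j$ negative coordinates in $A$, then $\chi_A(x)=(-1)^j$ and $\langle w,x-q_i\rangle=2(i-j)$. In all three cases, let $P=\{q_i:i\text{ even}\}$.

*Case (a).* Take $N=\{0\}$ and $M=d\,ww^T$. Then $\rho_-=\sqrt d$. Moreover, $\rho_+=0$ on the positives and $\rho_+\ge2\sqrt d$ on the negatives.

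*Case (b).* Take $N=\{q_i:i\text{ odd}\}$ and $M=ww^T/s$. The distance to the correct class is zero, and the distance to the other class is positive.

*Case (c).* Take the same $N$ and $M=I$. The squared distance to the correct class is some $t\le d$, and the squared distance to the other class is at least $t+4/s$. Since $4/s\ge4\gamma t$, it suffices that $(1+\gamma)^2\le1+4\gamma$ and $(1-\gamma)^2(1+4\gamma)>1$. Both hold for $\gamma\le1/9$. If $t=0$, the margin conditions are immediate.

For the first item, Bessel's inequality under the uniform distribution gives
$$\sum_A\big\|\mathbb E[\chi_A(x)k(x,\cdot)]\big\|_k^2\le1.$$
Some nonempty $A$ therefore has a term at most $1/(2^d-1)$. If $\chi_AG\ge\theta$ on the cube, the Cauchy–Schwarz inequality yields $\theta\le\|G\|_k/\sqrt{2^d-1}$.

For the second item, run the learner on a sufficiently large polynomial number $m$ of examples. On a noisy nonconstant parity, it makes at most $0.21m$ mistakes in expectation. It thus makes fewer than $0.42m$ with probability at least $1/2$. On random labels, this event has probability tending to $0$. Counting mistakes would therefore distinguish the two cases. ∎

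Without the eigenvalue constraint, the noise-free problem remains tractable when $N$ is given and the number of positive prototypes is constant. The proof uses the classical device of clearing denominators (Beigel et al., 1995).

**Proposition 4.** Let $N$ be given, of any finite size. Suppose that almost every example is $\gamma$-correct for $(M,P,N)$, for some unknown $M\succeq0$ and some unknown $P$ with $|P|\le r_+$. Then a linear program in
$$n_0=(d+2)^{Cr_+\ln(2r_+)/\gamma}$$
variables yields, from $m\ge2$ i.i.d. examples, a classifier of error at most $C(n_0\ln m+\ln(1/\delta))/m$ with probability at least $1-\delta$.

*Proof.* Examples located in $N$ are almost surely negative, and we predict $-1$ there. For $x\notin N$, set
$$Q_p=\gamma+\frac{\|x-p\|_M^2}{\rho_-(x)^2}.$$
This is a positive quantity, and it is a quadratic polynomial in the computable vector $(x,1)/\rho_-(x)$.

On a positive, some $Q_p$ is below $1$. On a negative, every $Q_p$ is at least $1+\gamma$. With $t=\lceil2\ln(2r_+)/\gamma\rceil$, the label is therefore the sign of $\sum_pQ_p^{-t}-1$.

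Multiplying by $\prod_pQ_p^t$ gives a polynomial of degree at most $2r_+t$ in $d+1$ variables, with the same sign. Linear programming finds a polynomial of this degree that is consistent with the sample. The error bound is the usual one for a consistent hypothesis in a class of VC dimension at most $n_0$ (Blumer et al., 1989). ∎

Two questions remain open. One is whether the guarantee of Theorem 4 can be reached by a learner that outputs a one-sided rule. The other is the optimal dependence on $\gamma$ of the exponent in (1).
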